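# Alternating stepsizes accelerate splitting methods for sparse optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindbäck and Johansson determined the best local rate that Douglas–Rachford splitting attains on quadratically regularized optimal transport with a constant stepsize. We show that alternating a long and a short stepsize is faster. On $n\times n$ problems, the local iteration count drops from order $\sqrt{n/\lambda}\,\log(1/\epsilon)$ to order $\sqrt{d/\lambda}\,\log(1/\epsilon)$, where $\lambda$ is the spectral gap and $d$ the maximum degree of the graph of the solution. For sparse solutions, our rate is asymptotically optimal among all stepsize sequences chosen from the same spectral bounds. The acceleration persists without non-degeneracy, for smooth strongly convex regularizers and, with restarts, for unregularized transport. For quadratic regularization, a safeguarded rule achieves it from any starting point without spectral information.

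## 1. Introduction

Douglas–Rachford (DR) splitting solves optimal transport (OT) problems with cheap, parallel iterations and sparse iterates [12, 16]. Lindbäck and Johansson [11, Thm. 5] described its local rate at a non-degenerate solution through a Friedrichs angle $\theta_F$, which depends on the support of the optimal plan. Without regularization the rate is $\cos\theta_F$. With quadratic regularization and $\theta_F\le\pi/4$, the best constant stepsize gives

$$r_{\rm const}=\frac{\cos\theta_F}{\cos\theta_F+\sin\theta_F}.\tag{1}$$

This rate deteriorates with the problem size even for the simplest supports. For a perfect matching it is about $1-n^{-1/2}$.

We exploit the fact that for a sparse support *all* principal angles are small, including the largest one, $\theta_{\max}$. With two alternating stepsizes and the same work per iteration, DR attains

$$r=\cos\theta_F\left(\frac{\sin\theta_{\max}-\sin\theta_F}{\sin\theta_{\max}+\sin\theta_F}\right)^{1/2}.$$

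For a perfect matching this is below $\sqrt2-1$ for every $n\ge3$. We prove a lower bound that matches this rate as $\theta_{\max}\to0$. We then obtain the same order of acceleration at degenerate solutions, where the local dynamics are nonlinear.

**Related work.** The local linearization of DR under non-degeneracy is developed in [10]. On two subspaces, optimally tuned relaxed reflection and projection methods have rate $(1-\sin\theta_F)/(1+\sin\theta_F)$ [3, 8]. For small angles, this halves the iteration count of (1). The largest principal angle appears in the rates of relaxed alternating projections [4] and of circumcentered reflections [5]. For two known subspaces, Chebyshev semi-iteration attains roughly $r^2$ [5]. Theorem 4 below uses no extrapolation, and Theorem 6 needs no reduction to subspaces.

For unregularized OT, the primal–dual hybrid gradient method has local rate at most $1-(m+n)^{-3}/8$ without non-degeneracy [13]. Its restarted version needs $\widetilde O((m+n)^{3/2}\log(1/\epsilon))$ local iterations [15]. Our restarts follow [2], and our conic local model is analogous to that of [15].

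Cyclic stepsizes go back to alternating direction methods [17] and are known to accelerate gradient methods [1, 9]. Variable-stepsize DR is studied in [14]. Our tuning follows that of Polyak's heavy-ball method [18]. Our treatment of degeneracy compares iterates at all time lags, an idea from the multiplier theory of Zames and Falb [20].

## 2. Splitting methods and OT

Let $p\in\mathbb R^m_+$ and $q\in\mathbb R^n_+$ be probability vectors, with $m,n\ge2$, and let $\bar{\mathcal T}=\{\gamma\in\mathbb R^{m\times n}:\gamma1_n=p,\ \gamma^\top1_m=q\}$. We consider

$$\underset{\gamma\in\bar{\mathcal T}}{\text{minimize}}\quad f(\gamma):=\langle C,\gamma\rangle+h(\gamma)+\iota_{\mathbb R_+^{m\times n}}(\gamma).$$

Either $h=0$, or $h$ is $\alpha$-strongly convex with $L$-Lipschitz gradient, where $0<\alpha\le L$. The *quadratic case* is $h=\frac\alpha2\|\cdot\|^2$, for which $L=\alpha$. Matrices carry the Frobenius inner product.

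Put $T_2=\{x:x1_n=0,\ x^\top1_m=0\}$, and let $\Pi$ be the orthogonal projection onto $T_2^\perp=\{u1_n^\top+1_mv^\top\}$. A *solution* is a pair $(\gamma^\star,w^\star)\in\bar{\mathcal T}\times T_2^\perp$ with $w^\star\in\partial f(\gamma^\star)$.

**Douglas–Rachford splitting.** Given $(z_0,w_0)\in\bar{\mathcal T}\times T_2^\perp$ and stepsizes $\rho_k>0$, the method reads

$$\gamma_k=\operatorname{prox}_{\rho_kf}(z_{k-1}+\rho_kw_{k-1}),\qquad z_k=P_{\bar{\mathcal T}}\gamma_k,\qquad w_k=w_{k-1}-\rho_k^{-1}(\gamma_k-z_k).\tag{2}$$

If $\rho_k\equiv\rho$, then $y_k=z_k+\rho w_k$ satisfies

$$y_k=T_{\rm DR}y_{k-1}:=y_{k-1}+P_{\bar{\mathcal T}}(2\gamma_k-y_{k-1})-\gamma_k,$$

which is the iteration of [11]. We will use a long stepsize for odd $k$ and a short one for even $k$. Two such steps form a *cycle*.

**Global convergence.** The operator $T_{\rm DR}$ is firmly nonexpansive, so constant-stepsize DR converges to a solution from any starting point. The local results below therefore apply if one switches to alternating stepsizes after sufficiently many ordinary steps. Section 3 gives a rule that does not need to know when to switch.

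**Local guarantees.** Fix a solution. Its slack $C+\nabla h(\gamma^\star)-w^\star$ is nonnegative. Let $E$ be the set of *tight* entries, where the slack vanishes, and let $E_+\subseteq E$ be the support of $\gamma^\star$. The solution is *non-degenerate* if $E=E_+$, as assumed in [11].

For $F\subseteq[m]\times[n]$, let $T_F$ be the space of matrices supported on $F$, with projection $P_F$. Define

$$\mathcal K=\{x\in T_E:x\ge0\text{ on }E\setminus E_+\},\qquad \varphi_0(x)=h(\gamma^\star+x)-h(\gamma^\star)-\langle\nabla h(\gamma^\star),x\rangle+\iota_{\mathcal K}(x).$$

These objects describe the iteration near the solution. All proofs are in the appendices.

**Proposition 1** *For each $\rho>0$ and all sufficiently small $\xi$,*
$$\operatorname{prox}_{\rho f}(\gamma^\star+\rho w^\star+\xi)=\gamma^\star+\operatorname{prox}_{\rho\varphi_0}(\xi).$$
*Hence, with the solution moved to the origin, (2) locally takes the form*

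$$x_k=\operatorname{prox}_{\rho_k\varphi_0}(z_{k-1}+\rho_kw_{k-1}),\qquad z_k=(I-\Pi)x_k,\qquad w_k=w_{k-1}-\rho_k^{-1}\Pi x_k.\tag{3}$$

The eigenvalues of $H_F=P_F\Pi P_F$ on $T_F$ are the squared sines of the principal angles from $T_F$ to $T_2$.

**Definition 2** *A pair $0<a\le b\le1$ is* admissible *if the non-zero eigenvalues of $H_F$ lie in $[a,b]$ whenever $E_+\subseteq F\subseteq E$.*

At a non-degenerate solution, the best admissible pair is $a=\sin^2\theta_F$, $b=\sin^2\theta_{\max}$.

**Proposition 3** *Let $h=\frac\alpha2\|\cdot\|^2$ with $\alpha\ge0$, let the solution be non-degenerate, and let $(a,b)$ be admissible with $b<1$. Then the state space $T_2\times T_2^\perp$ of (3) is a direct sum of invariant subspaces that do not depend on the stepsize $\rho$. On three of them, a step is multiplication by $(1+\rho\alpha)^{-1}$, $0$ and $1$, respectively. The others are planes, one for each non-zero eigenvalue $\lambda$ of $H_E$ counted with multiplicity, on which a step acts by*

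$$M_\lambda(\rho)=\frac1{1+\rho\alpha}\begin{bmatrix}1-\lambda&\rho\sqrt{\lambda(1-\lambda)}\\-\rho^{-1}\sqrt{\lambda(1-\lambda)}&\rho\alpha+1-\lambda\end{bmatrix}.\tag{4}$$

The matrices (4) do not commute, and a product of two of them can contract much faster than the square of any one.

**Theorem 4** *Consider the quadratic case with $\alpha>0$ and a non-degenerate solution. Let $(a,b)$ be admissible with $a<b$ and $a+b\le1$. Put $\nu=4(\sqrt b-\sqrt a)^{-2}$, and let $\tau$ be the positive root of*

$$\tfrac a{1-a}\tau^2+\nu(1+2\sqrt{ab})\,\tau-ab\,\nu^2=0.\tag{5}$$

*Then $t^2-(\nu\sqrt{ab}-\tau)t+\tau$ has roots $t_1>t_2>0$. Started sufficiently near the solution, the iteration (2) with alternating stepsizes $t_1/\alpha$ and $t_2/\alpha$ converges to a solution $(\gamma^\star,w_\infty)$, and*

$$\|\gamma_k-\gamma^\star\|+\|w_k-w_\infty\|=O(kr^k),\qquad r=\sqrt{1-a}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{1/2}.$$

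With $a=\sin^2\theta_F$ we always have $r<r_{\rm const}$, because

$$\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le\frac{1-\sin\theta_F}{1+\sin\theta_F}<\frac1{1+\sin2\theta_F}.$$

Moreover, $\log(1/r)\ge\sin\theta_F/\sqrt b$, whereas $\log(1/r_{\rm const})\le\tan\theta_F$. The asymptotic iteration count thus falls by a factor of at least $\cos\theta_F/\sqrt b$. Relative to the rate of [3, 8], the factor is at least half as large.

Longer cycles and aperiodic schedules gain almost nothing more.

**Theorem 5** *Let $\alpha>0$ and $0<a<b\le1/4$. For any $k\ge1$ and $\rho_1,\dots,\rho_k>0$, there is a $\lambda\in[a,b]$ for which $M_\lambda(\rho_k)\cdots M_\lambda(\rho_1)$ has spectral radius at least*

$$\frac12\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{\kappa_bk/2},\qquad\text{where }\ \kappa_b=\frac{1+e\sqrt b}{\log\frac{e-\sqrt b}{1+\sqrt b}}=1+O(\sqrt b).$$

As with the optimality of Chebyshev iteration, this is a worst case over the interval $[a,b]$. It does not restrict schedules fitted to the individual eigenvalues of an instance.

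For $\alpha=0$, we have $\det M_\lambda(\rho)=1-\lambda$ for every $\rho$, so no stepsize sequence improves the rate $\cos\theta_F$. Restarts overcome this obstruction. The next theorem covers that case and general regularizers, and it assumes neither non-degeneracy nor uniqueness.

**Theorem 6** *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $(a,b)$ be admissible at an arbitrary solution, put $R=\max\{1,c_0/\sqrt b\}$, and alternate the stepsizes $\bar\rho R$ and $\bar\rho/R$. Use the norm $\|(z,w)\|^2=\|z\|^2+\bar\rho^2\|w\|^2$. Suppose that $(z_0,w_0)$ is sufficiently near the given solution, and let $d_0$ be its distance to the set of solutions.*

*i) If $\alpha>0$ and $\bar\rho=\sqrt{a/(\alpha L)}$, then there is a solution $(\gamma^\star,w_\infty)$ such that, for all $j\ge0$,*
$$\|(z_{2j},w_{2j})-(\gamma^\star,w_\infty)\|\le c_2\exp\Big(-c_1j\sqrt{\tfrac{\alpha a}{Lb}}\Big)\,d_0.$$

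*ii) Let $h=0$ and $\bar\rho>0$. After every $N=\lceil c_2\sqrt{b/a}\,\rceil$ cycles, restart from*
$$z=\frac{\sum\rho_k^{-1}z_k}{\sum\rho_k^{-1}},\qquad w=\frac{\sum\rho_kw_k}{\sum\rho_k},$$
*where the sums run over the last $2N$ steps. Then the restart points converge to a solution, and the $i$th is within $c_22^{-i}d_0$ of it.*

## 3. Graph characterization of local convergence

View a nonempty $F\subseteq[m]\times[n]$ as a bipartite graph on $[m]\sqcup[n]$. Let $\mathcal L_F$ be its Laplacian, $\lambda_+(F)$ the smallest positive eigenvalue of $\mathcal L_F$, and $d(F)$ its maximum degree.

**Proposition 7** *The non-zero eigenvalues of $H_F$ are the non-zero generalized eigenvalues of $(\mathcal L_F,\mathcal L_{[m]\times[n]})$ on $1_{m+n}^\perp$. The smallest lies between $\lambda_+(F)/(m+n)$ and $\lambda_+(F)/\min\{m,n\}$. The largest is at most $2d(F)/\min\{m,n\}$. Moreover, $\lambda_+(F)\ge(m+n)^{-2}$.*

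For $m=n$, both $a$ and $b$ carry a factor $1/n$. This factor slows down (1), but it cancels in the ratio $b/a$.

**Corollary 8** *Let $m=n$ and $h=\frac\alpha2\|\cdot\|^2$ with $\alpha\ge0$. Put $d=d(E)$ and $\lambda=\min_{E_+\subseteq F\subseteq E}\lambda_+(F)$. If $E_+$ is connected, $\lambda$ is its algebraic connectivity. Locally, the method of Theorem 6 reduces the error by a factor $\epsilon\le1/2$ in*
$$O\big(\sqrt{d/\lambda}\,\log(1/\epsilon)\big)$$
*iterations. In particular:*

- *The count is always $O(n\sqrt d\,\log(1/\epsilon))$.*
- *If $d$ is bounded and $E_+$ is an expander, the count is $O(\log(1/\epsilon))$, independently of $n$.*
- *If $\alpha>0$, $n\ge3$ and $E=E_+$ is a perfect matching, the stepsizes of Theorem 4 give $r<\sqrt2-1$.*

At a non-degenerate solution with $\theta_F\le\pi/4$, the constant-stepsize rates of [11] correspond to $\Theta(\sqrt{n/\lambda}\,\log(1/\epsilon))$ iterations for $\alpha>0$ and $\Theta((n/\lambda)\log(1/\epsilon))$ for $\alpha=0$. The first item also improves the factor $n^{3/2}$ of [15] whenever $d=o(n)$.

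Every $d$-regular bipartite graph occurs as a non-degenerate support. Take uniform marginals, cost $0$ on its edges and $1$ elsewhere, and $0<\alpha<nd$. A solution has $\gamma^\star=1/(nd)$ on the edges and $w^\star\equiv\alpha/(nd)$.

**A stepsize rule for quadratic OT.** The pair $(a,b)$ need not be known. Fix $\rho_0>0$, identify $(z,w)$ with $y=z+\rho_0w$, and let $\operatorname{res}(y)=\|y-T_{\rm DR}y\|$ for the stepsize $\rho_0$. List all pairs $a\le b$ of powers of two in $[\frac12(m+n)^{-3},1]$, in order of decreasing $\vartheta=\frac{c_1}2\sqrt{a/b}$. Round $s=1,2,\dots$ starts at the top of the list and proceeds as follows.

i) Run $s$ cycles from the current point $y$, with the stepsizes of Theorem 6 i) for the current pair. Call the result $y^+$.

ii) Accept $y^+$ if $\operatorname{res}(y^+)\le e^{-\vartheta s}\operatorname{res}(y)$ and $\|y^+-y\|\le\operatorname{res}(y)^{1/2}$. Otherwise keep $y$ and move to the next pair.

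iii) Repeat i)–ii) until $s$ trials have been accepted or the list is exhausted. End the round with one step $y\leftarrow T_{\rm DR}y$.

**Theorem 9** *In the quadratic case with $\alpha>0$, this rule converges to a solution $y^\star$ from every starting point. Let $y^{(k)}$ be the current point after $k$ evaluations of (2), counting rejected trials and residual computations. For every pair $(a,b)$ admissible at $y^\star$,*
$$\limsup_{k\to\infty}\|y^{(k)}-y^\star\|^{1/k}\le\exp\big(-\tfrac{c_1}8\sqrt{a/b}\big).$$

## 4. Conclusions and future outlook

With two alternating stepsizes, the local rate of DR is governed by a condition number of the solution's graph. For quadratic regularization, this saves a factor of order $\sqrt{n/d}$ over the best constant stepsize.

The improvement concerns the local phase, and we do not bound the time needed to reach it. The constants of Theorem 6 can be computed from the proof but are not optimized, and we have not tested the method numerically. It remains open whether the exact rate of Theorem 4 can be attained at degenerate solutions.

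## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

[2] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201:133–184, 2023.

[3] F. J. Aragón Artacho and R. Campoy. Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces. *arXiv:1711.06521*, 2017.

[4] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. Optimal rates of convergence of matrices with applications. *arXiv:1407.0671*, 2014.

[5] Y. Bello-Cruz. On the sharp linear convergence rate of the circumcentered–reflection method on subspaces. *arXiv:2606.07888*, 2026.

[6] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

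[7] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM Journal on Mathematical Analysis*, 3:428–445, 1972.

[8] M. Fält and P. Giselsson. Optimal convergence rates for generalized alternating projections. *arXiv:1703.10547*, 2017.

[9] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa. Super-acceleration with cyclical step-sizes. *arXiv:2106.09687*, 2021.

[10] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 172:874–913, 2017.

[11] J. Lindbäck and M. Johansson. Graph-theoretic perspectives on splitting methods for sparse optimal transport. *OPT2025: 17th Annual Workshop on Optimization for Machine Learning*, 2025.

[12] J. Lindbäck, Z. Wang, and M. Johansson. Bringing regularized optimal transport to lightspeed: a splitting method adapted for GPUs. *Advances in Neural Information Processing Systems*, 36, 2023.

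[13] T. Liu, H. Lu, and D. Ge. On finite identification in PDHG for linear programming. *arXiv:2612.41255*.

[14] D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. *arXiv:1801.03765*, 2018.

[15] H. Lu and J. Yang. PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport. *arXiv:2407.19689*, 2024.

[16] V. V. Mai, J. Lindbäck, and M. Johansson. A fast and accurate splitting method for optimal transport: Analysis and implementation. *International Conference on Learning Representations*, 2022.

[17] D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *Journal of the SIAM*, 3:28–41, 1955.

[18] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

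[19] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.

[20] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6:89–108, 1968.

## Appendix A. The local model—Proof of Proposition 1

Let $x=\operatorname{prox}_{\rho\varphi_0}(\xi)$. Since $0$ minimizes $\varphi_0$, we have $\|x\|\le\|\xi\|$. The matrix

$$g=(\xi-x)/\rho-\nabla h(\gamma^\star+x)+\nabla h(\gamma^\star)$$

is normal to $\mathcal K$ at $x$, and it tends to zero with $\xi$. For small $\xi$, we also have $\gamma^\star+x\ge0$.

The optimality condition for $\gamma^\star+x$ to equal $\operatorname{prox}_{\rho f}(\gamma^\star+\rho w^\star+\xi)$ is that $g$ minus the slack be normal to $\mathbb R^{m\times n}_+$ at $\gamma^\star+x$. On $E$ this holds because the slack vanishes and $g$ is normal to $\mathcal K$. Outside $E$ it holds for small $\xi$, because there $\gamma^\star+x=0$ and the slack is positive. ∎

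## Appendix B. Spectrum of a cycle—Proof of Proposition 3 and Theorem 4

Under the assumptions of Proposition 3, $\operatorname{prox}_{\rho\varphi_0}=(1+\rho\alpha)^{-1}P_E$. Choose an orthonormal eigenbasis of $H_E$. For a basis vector $v$ with eigenvalue $\lambda\in(0,1)$, put

$$v_1=(I-\Pi)v/\sqrt{1-\lambda},\qquad v_2=\Pi v/\sqrt\lambda.$$

All these vectors are orthonormal, and $P_Ev_1=\sqrt{1-\lambda}\,v$, $P_Ev_2=\sqrt\lambda\,v$. From $(z,w)=(\xi_1v_1,\xi_2v_2)$, a step produces

$$x=(1+\rho\alpha)^{-1}\big(\sqrt{1-\lambda}\,\xi_1+\rho\sqrt\lambda\,\xi_2\big)v,$$

which gives (4).

The vectors $v_1,v_2$ and the subspace $T_E\cap T_2$ together span a $\Pi$-invariant subspace containing $T_E$. Its orthogonal complement is $(T_2\cap T_E^\perp)\oplus(T_2^\perp\cap T_E^\perp)$. A step multiplies $z\in T_E\cap T_2$ by $(1+\rho\alpha)^{-1}$, annihilates $z\in T_2\cap T_E^\perp$, and fixes $w\in T_2^\perp\cap T_E^\perp$. This proves Proposition 3.

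For Theorem 4, conjugating (4) by $\operatorname{diag}(1,\alpha)$ reduces to $\alpha=1$ and stepsizes $t_1,t_2$. Put $\sigma=\nu\sqrt{ab}-\tau$. Equation (5) gives $\tau<ab\nu$, so $\sigma>0$. It can also be written as

$$\frac{\sigma^2}\tau-\frac\tau{1-a}=\nu.$$

Since $\nu>4$, we get $\sigma^2>4\tau$. Thus $t_1,t_2$ are distinct and positive. Let $D=(1+t_1)(1+t_2)=1+\nu\sqrt{ab}$. Then

$$\sqrt D=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad(\sqrt D-1)^2=a\nu,\qquad(\sqrt D+1)^2=b\nu.$$

Direct multiplication shows that $M=M_\lambda(t_2)M_\lambda(t_1)$ satisfies

$$\det M=\frac{(1-\lambda)^2}D,\qquad\operatorname{tr}M=\frac{1-\lambda}D\big(D+1-\psi(\lambda)\big),\qquad\text{where }\psi(\lambda)=\lambda\Big(\frac{\sigma^2}\tau-\frac\tau{1-\lambda}\Big).$$

If $a\nu\le\psi(\lambda)\le b\nu$, then $(\operatorname{tr}M)^2\le4\det M$, so both eigenvalues have modulus $(1-\lambda)/\sqrt D$.

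We check these two bounds on $[a,b]$. The function $\psi(\lambda)/\lambda$ decreases and equals $\nu$ at $a$, which gives the upper bound. Next, $a+b\le1$ implies $ab\le(1-a)(1-b)$. Together with $\tau<ab\nu$, this yields

$$\psi(b)-\psi(a)=(b-a)\Big(\nu-\frac{b\tau}{(1-a)(1-b)}\Big)\ge0.$$

Since $\psi$ is concave, the lower bound follows.

On every plane, a cycle therefore has spectral radius at most $(1-a)/\sqrt D=r^2$, and its $j$th power is $O((1+j)r^{2j})$. On $T_E\cap T_2$ a cycle multiplies by $1/D$. This is at most $r^2$, because $1/\sqrt D\le(1-\sqrt a)/(1+\sqrt a)\le1-a$.

So (3) converges to a fixed point at the stated rate, and its iterates are bounded by a constant times the initial error. If that error is small, Proposition 1 applies at every step and at the limit. ∎

## Appendix C. Arbitrary stepsize sequences—Proof of Theorem 5

Let $Q(\lambda)=\operatorname{tr}\big(M_\lambda(\rho_k)\cdots M_\lambda(\rho_1)\big)$. Each term in the expansion of the trace contains equally many upper and lower off-diagonal entries, say $i$ of each. Hence $Q$ is a polynomial, and $Q(-x)$ is a positive combination of terms

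$$\big(x(1+x)\big)^i\prod_{j=1}^{k-2i}(\beta_j+x),\qquad\beta_j\ge1.$$

Two facts follow for $x>0$. First, $\max_{|\lambda|\le x}|Q(\lambda)|=Q(-x)$. Second, $Q(-x)/(x(1+x))^{k/2}$ is nonincreasing. In addition, $Q(0)\ge1$ by (4).

Let $\Lambda(s)$ be the maximum of $\log|Q|$ on the ellipse

$$\Big\{\tfrac{a+b}2+\tfrac{b-a}4(\zeta+\zeta^{-1}):|\zeta|=e^s\Big\}.$$

By Hadamard's three-circles theorem, $\Lambda$ is convex. The ellipse with $s=0$ is $[a,b]$. A real $\lambda\notin[a,b]$ lies on the ellipse with $s=\operatorname{arcosh}(|2\lambda-a-b|/(b-a))$. Let $s_0<s_1<s_2$ correspond to $\lambda=0,\,-\sqrt b,\,e\sqrt b$. Since $\operatorname{arcosh}'(x)\ge1/x$,

$$s_0=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad s_2-s_1\ge\log\frac{e-\sqrt b}{1+\sqrt b}.$$

The ellipse with parameter $s_2$ lies in the disc $|\lambda|\le e\sqrt b$. The two facts above thus give

$$\Lambda(s_2)-\Lambda(s_1)\le\log\frac{Q(-e\sqrt b)}{Q(-\sqrt b)}\le\frac k2\big(1+e\sqrt b\big).$$

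By convexity and $\Lambda(s_0)\ge0$,

$$-\frac{\Lambda(0)}{s_0}\le\frac{\Lambda(s_0)-\Lambda(0)}{s_0}\le\frac{\Lambda(s_2)-\Lambda(s_1)}{s_2-s_1}\le\frac{\kappa_bk}2.$$

Hence $|Q(\lambda)|\ge e^{-s_0\kappa_bk/2}$ for some $\lambda\in[a,b]$. The spectral radius of a $2\times2$ matrix is at least half the modulus of its trace. ∎

## Appendix D. Stability of alternating stepsizes

Here and in Appendix E, subscripts count cycles, and $\lesssim$ and $O(\cdot)$ hide absolute constants.

Let $\varphi\ge0$ be closed and convex, with $\varphi(0)=0$ and $\operatorname{dom}\varphi\subseteq T_E$. Its conjugate $\varphi^*$ is then nonnegative too. Run (3) with $\varphi$ in place of $\varphi_0$ and stepsizes $R$ and $1/R$. Put

$$S=R+1/R,\qquad\mu=1/(RS)\le1/2,\qquad\text{so that}\quad1-\mu=R/S,\quad\mu(1-\mu)S^2=1.$$

Cycle $j$ goes from $(z_{j-1},w_{j-1})$ through a point $(z',w')$ to $(z_j,w_j)$. Its two proximal points $x',x''$ come with subgradients $s'\in\partial\varphi(x')$ and $s''\in\partial\varphi(x'')$, where

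$$\begin{aligned}x'&=z'-R(w'-w_{j-1}),&s'&=w'-(z'-z_{j-1})/R,\\x''&=z_j-(w_j-w')/R,&s''&=w_j-R(z_j-z').\end{aligned}$$

Write $\Delta z_j=z_j-z_{j-1}$ and $\Delta w_j=w_j-w_{j-1}$, and set

$$\varepsilon_j=z_j-z',\qquad\eta_j=w'-w_{j-1}-\mu\Delta w_j.$$

The averages $\bar x_j=\mu x'+(1-\mu)x''$ and $\bar s_j=(1-\mu)s'+\mu s''$ satisfy

$$\bar x_j=\bar z_j-\Delta w_j/S,\qquad\bar s_j=\bar w_j-\Delta z_j/S,\tag{6}$$

where

$$\begin{aligned}\bar z_j&=\mu z'+(1-\mu)z_j=z_j-\mu\varepsilon_j,\\\bar w_j&=(1-\mu)w'+\mu w_j=w_{j-1}+\mu(2-\mu)\Delta w_j+(1-\mu)\eta_j.\end{aligned}\tag{7}$$

Finally, let $V_j=\|z_j\|^2+\|w_j\|^2$ and $\Phi_N=S\sum_{j=1}^N\big(\varphi(\bar x_j)+\varphi^*(\bar s_j)\big)$.

**Lemma 10** *There is an absolute constant $c_0>0$ with the following property. If $\|\Pi x\|^2\le b\|x\|^2$ on $T_E$ and $R=\max\{1,c_0/\sqrt b\}$, then for $1\le l\le N$,*

$$V_N+\Phi_N+\sum_{j=1}^N\big(\|\varepsilon_j\|^2+\|\eta_j\|^2\big)\lesssim V_0,\tag{8}$$

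$$\sum_{j=0}^{N-l}\|w_{j+l}-w_j\|^2\lesssim\sum_{j=0}^N\|z_j\|^2+lV_0.\tag{9}$$

**Proof** Fix $N$. Unless indicated otherwise, summation indices run over $1,\dots,N$. Put

$$A=\sum\|\Delta z_j\|^2,\quad B=\sum\|\Delta w_j\|^2,\quad\bar V=\max_{0\le j\le N}V_j,\quad\Theta=\bar V+\Phi_N+\mu(A+B).$$

The quantity $\Theta$ is finite and nondecreasing in $N$. We will show that $\Theta\lesssim V_0$.

Assume first that $R>1$, and let $\delta=3c_0\le1/4$. The hidden constants below do not depend on $\delta$. Since $b<c_0^2$ and $S\le2c_0/\sqrt b$,

$$S\|\Pi x\|\le\delta\|(I-\Pi)x\|\qquad\text{for }x\in T_E.\tag{10}$$

*Step 1: a single cycle.* We have

$$x''-x'=\varepsilon_j+S\eta_j,\qquad s''-s'=(1-\mu)\Delta w_j-\eta_j-S(\varepsilon_j-\mu\Delta z_j).$$

Here $\varepsilon_j,\Delta z_j\in T_2$ and $\eta_j,\Delta w_j\in T_2^\perp$. Monotonicity of $\partial\varphi$ therefore gives

$$0\le g_j:=\langle s''-s',x''-x'\rangle=S\big[\langle(1-\mu)\Delta w_j-\eta_j,\eta_j\rangle-\langle\varepsilon_j-\mu\Delta z_j,\varepsilon_j\rangle\big].\tag{11}$$

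The Fenchel gap $G(x,s)=\varphi(x)+\varphi^*(s)-\langle s,x\rangle$ is nonnegative and convex in each argument. It vanishes at $(x',s')$ and $(x'',s'')$, and $G(x',s'')+G(x'',s')=g_j$. Hence

$$G(\bar x_j,\bar s_j)\le\mu^2G(x',s'')+(1-\mu)^2G(x'',s')\le(1-\mu)g_j.\tag{12}$$

Applying (10) to $x''-x'$ gives $\|\eta_j\|\le\delta\mu\|\varepsilon_j\|$. With $u_j=\|\Delta z_j\|+\delta\|\Delta w_j\|$, (11) then yields $0\le g_j/S\le\mu u_j\|\varepsilon_j\|-\|\varepsilon_j\|^2$. Consequently,

$$\|\varepsilon_j\|\le\mu u_j,\qquad\|\eta_j\|\le\delta\mu^2u_j,\qquad S\,G(\bar x_j,\bar s_j)\le\mu u_j^2/4.\tag{13}$$

*Step 2: all time lags.* For $l\in\mathbb Z$, (6) and orthogonality give

$$\Gamma_l:=S\sum_{j-i=l}\langle\bar s_i,\bar x_j\rangle=-\sum_{j-i=l}\big(\langle\Delta z_i,\bar z_j\rangle+\langle\bar w_i,\Delta w_j\rangle\big).\tag{14}$$

By Fenchel's inequality and $\varphi,\varphi^*\ge0$, we have $\Gamma_l\le\Phi_N$ for every $l$.

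Continue $z_j$ and $w_j$ as constants outside $0\le j\le N$. For $y\in\{z,w\}$, let $Y_l=\sum_i\langle\Delta y_i,y_{i+l}\rangle$. The difference $Y_l-Y_{l-1}=\sum_i\langle\Delta y_i,\Delta y_{i+l}\rangle$ is even in $l$, and $Y_0+Y_{-1}=\|y_N\|^2-\|y_0\|^2$. For $l\ge0$, put $\sigma_y(l)=\sum_{|i-j|\le l}\langle\Delta y_i,\Delta y_j\rangle$. It follows that

$$2Y_l=\|y_N\|^2-\|y_0\|^2+\sigma_y(l),\qquad2Y_{-l-1}=\|y_N\|^2-\|y_0\|^2-\sigma_y(l).\tag{15}$$

In (14), replace $\bar z_j$ by $z_j$ and $\bar w_i$ by $w_{i-1}$. By (7), (13) and Cauchy–Schwarz, this changes the sum by $O(\mu(A+B))$. The resulting sum differs from

$$\sum_i\langle\Delta z_i,z_{i+l}\rangle+\sum_j\langle\Delta w_j,w_{j-l-1}\rangle$$

only by terms whose second factor is $z_0$, $z_N$, $w_0$ or $w_N$. These terms have consecutive indices and telescope to $O(\bar V)$.

Let $\sigma=\sigma_w-\sigma_z$. By (15), for $l\ge0$,

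$$\Gamma_l=\tfrac12\sigma(l)+O(\Theta),\qquad\Gamma_{-l-1}=-\tfrac12\sigma(l)+O(\Theta).$$

Both are at most $\Phi_N$, so

$$\sup_{l\ge0}|\sigma(l)|\lesssim\Theta.\tag{16}$$

*Step 3: the energy balance.* At lag zero there are no extra boundary terms. Equations (7), (14) and (15) give the identity

$$\begin{aligned}\Phi_N+\tfrac12V_N={}&\tfrac12V_0+\tfrac12(B-A)+S\sum G(\bar x_j,\bar s_j)\\&+\mu\sum\langle\Delta z_j,\varepsilon_j\rangle-\mu(2-\mu)B-(1-\mu)\sum\langle\eta_j,\Delta w_j\rangle.\end{aligned}\tag{17}$$

By (13) and $\mu\le1/2$, the last four terms total at most $\frac34\mu A-\frac32\mu B+O(\delta\Theta)$. Therefore

$$\Phi_N+\tfrac12V_N+\tfrac14\mu(A+B)\le\tfrac12V_0+(\tfrac12-\mu)(B-A)+O(\delta\Theta).\tag{18}$$

*Step 4: an upper bound on $B-A$.* Write $\hat y(\omega)=\sum_{j=1}^Ny_je^{\mathrm ij\omega}$ and $J(\omega)=\|\widehat{\Delta w}\|^2-\|\widehat{\Delta z}\|^2$. By Parseval's identity, $B-A=\frac1{2\pi}\int_{-\pi}^\pi J$.

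Let $\omega_0=4\delta$. Let $\chi$ be the even function that equals $1$ on $[0,\omega_0]$, vanishes on $[2\omega_0,\pi]$, and is linear in between. Its Fourier coefficients are

$$\chi_l=\frac{\omega_0}\pi K(l\omega_0),\qquad K(x)=\frac{\cos x-\cos2x}{x^2},\quad K(0)=\tfrac32.$$

The function $K$ is smooth and $K'(x)=O(x^{-2})$, so $K$ has bounded variation. Thus $\sum_{l\ge0}|\chi_l-\chi_{l+1}|\lesssim\delta$. The numbers $\sigma(l)$ are the symmetric partial sums of the Fourier coefficients of $J$. Summation by parts and (16) give

$$\frac1{2\pi}\int\chi J=\sum_{l\ge0}\sigma(l)(\chi_l-\chi_{l+1})=O(\delta\Theta).$$

For the remaining frequencies, apply (10) to the real and imaginary parts of $\sum\bar x_je^{\mathrm ij\omega}$. By (6) and (7), this gives $\|\widehat{\Delta w}\|\le\delta\|\hat z-\mu\hat\varepsilon\|$. Moreover,

$$(1-e^{\mathrm i\omega})\hat z=\widehat{\Delta z}+z_0e^{\mathrm i\omega}-z_Ne^{\mathrm i(N+1)\omega},\qquad|1-e^{\mathrm i\omega}|\ge|\omega|/2.$$

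For $\omega_0\le|\omega|\le\pi$, we obtain

$$\|\widehat{\Delta w}\|\le\tfrac12\|\widehat{\Delta z}\|+4\delta\bar V^{1/2}/|\omega|+\delta\|\hat\varepsilon\|,$$

and hence $J\lesssim\delta^2\bar V/\omega^2+\delta^2\|\hat\varepsilon\|^2$. Integrating and using (13),

$$\int(1-\chi)J\lesssim\delta\bar V+\delta^2\sum\|\varepsilon_j\|^2\lesssim\delta\Theta.$$

Altogether, $B-A\le O(\delta\Theta)$.

*Step 5: conclusion.* The right side of (18) is now at most $\frac12V_0+O(\delta\Theta)$. Applying this to every horizon up to $N$ also gives $\bar V\le V_0+O(\delta\Theta)$. Hence $\Theta\le3V_0+O(\delta\Theta)$. Choosing $c_0$ small enough yields $\Theta\lesssim V_0$. With (13) and (16), we get (8) and $|\sigma(l)|\lesssim V_0$.

If $R=1$, then $z+w$ follows a firmly nonexpansive iteration with fixed point $0$. So $\bar V\le V_0$, and the squared increments of the individual steps sum to at most $V_0$. This bounds $A$, $B$, $\sum\|\varepsilon_j\|^2$ and $\sum\|\eta_j\|^2$ by $O(V_0)$. Relations (11), (12) and (17) do not use (10), and they give $\Phi_N\lesssim V_0$. Step 2, with these bounds in place of (13), again gives $|\sigma(l)|\lesssim V_0$.

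In both cases, the continued sequences satisfy

$$\sum_{j\in\mathbb Z}\big(\|w_{j+l}-w_j\|^2-\|z_{j+l}-z_j\|^2\big)=\sum_{i=0}^{l-1}\sigma(i)\lesssim lV_0.$$

Since $\sum_{j\in\mathbb Z}\|z_{j+l}-z_j\|^2\le4\sum_{j=0}^N\|z_j\|^2+8l\bar V$, this proves (9). ∎

## Appendix E. Rates without non-degeneracy—Proof of Theorem 6

Let $\mathcal K^\circ$ be the polar cone of $\mathcal K$, and put $X=\mathcal K\cap T_2$ and $W=\mathcal K^\circ\cap T_2^\perp$. The fixed points of (3) form the set $\{0\}\times W$ if $\alpha>0$, and $X\times W$ if $h=0$.

**Lemma 11** *For $w\in T_2^\perp$ and $x\in\mathcal K$,*
$$\sqrt a\,\operatorname{dist}(w,W)\le\operatorname{dist}(w,\mathcal K^\circ),\qquad\sqrt a\,\operatorname{dist}(x,X)\le\|\Pi x\|.$$

**Proof** We use the following case of [6, Thm. 5]. If a closed convex function $\psi$ attains its minimum $0$ and satisfies $\operatorname{dist}(0,\partial\psi)^2\ge2a\psi$, then $a\operatorname{dist}(\cdot,\operatorname{argmin}\psi)^2\le2\psi$.

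First take $\psi(w)=\frac12\operatorname{dist}(w,\mathcal K^\circ)^2=\frac12\|P_{\mathcal K}w\|^2$ on $T_2^\perp$. We have $v:=P_{\mathcal K}w=P_Fw$ for some $E_+\subseteq F\subseteq E$. So $v$ lies in the range of $P_F\Pi$, which equals the range of $H_F$. Therefore
$$\|\nabla\psi(w)\|^2=\|\Pi v\|^2=\langle H_Fv,v\rangle\ge a\|v\|^2=2a\psi(w).$$

Next take $\psi(x)=\frac12\|\Pi x\|^2+\iota_{\mathcal K}(x)$. Every subgradient at $x$ agrees with $\Pi x$ on $F=E_+\cup\operatorname{supp}x$. Its squared norm is thus at least $\|H_Fx\|^2\ge a\langle H_Fx,x\rangle=2a\psi(x)$. ∎

We first prove Theorem 6 for the model (3). Replace $\varphi_0$ by $\bar\rho\varphi_0$ and $w$ by $\bar\rho w$, so that the stepsizes become $R$ and $1/R$. Let $d_j$ be the distance from $(z_j,w_j)$ to the fixed points, and let $(x^\circ,w^\circ)$ be the fixed point nearest to $(z_0,w_0)$. The differences $(z_j-x^\circ,w_j-w^\circ)$ follow (3) for

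$$\varphi(x)=\bar\rho\varphi_0(x^\circ+x)-\langle w^\circ,x\rangle.$$

Since $w^\circ\in\mathcal K^\circ$ and $\langle w^\circ,x^\circ\rangle=0$, this function meets the assumptions of Appendix D. Lemma 10 thus applies with $V_0=d_0^2$. Below, all iterates and averages are unshifted; (6) and (7) still hold for them.

**Case i).** Put $\alpha'=\bar\rho\alpha$ and $L'=\bar\rho L$, so that $\alpha'^2\le\alpha'L'=a$. Let $\ell=\lceil1/(\alpha'S)\rceil$. Since $S\ge c_0/\sqrt b$, we have $\ell\lesssim\sqrt{Lb/(\alpha a)}$.

Here $x^\circ=0$ and $\varphi\ge\frac{\alpha'}2\|\cdot\|^2$. Conjugating the inequality $\bar\rho\varphi_0\le\frac{L'}2\|\cdot\|^2+\iota_{\mathcal K}$ gives

$$\varphi^*(s-w^\circ)\ge\operatorname{dist}(s,\mathcal K^\circ)^2/(2L').$$

Using (8) and $z_j=(I-\Pi)\bar x_j+\mu\varepsilon_j$, we find

$$\sum_{j\ge0}\|z_j\|^2\lesssim\ell d_0^2,\qquad\sum_{j\ge1}\operatorname{dist}(\bar s_j,\mathcal K^\circ)^2\lesssim a\ell d_0^2.\tag{19}$$

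By (6), the moving average $\tilde w_j=\ell^{-1}\sum_{i=j+1}^{j+\ell}\bar w_i$ satisfies

$$\tilde w_j=\frac1\ell\sum_{i=j+1}^{j+\ell}\bar s_i+\frac{z_{j+\ell}-z_j}{\ell S}.$$

Since $(\ell S)^{-2}\le\alpha'^2\le a$, convexity and (19) give $\sum_{j\ge0}\operatorname{dist}(\tilde w_j,\mathcal K^\circ)^2\lesssim a\ell d_0^2$. Lemma 11 turns this into

$$\sum_{j\ge0}\operatorname{dist}(\tilde w_j,W)^2\lesssim\ell d_0^2.$$

By (7), $\bar w_i$ is within $\|\eta_i\|$ of the segment joining $w_{i-1}$ and $w_i$. Hence (8), (9) and (19) give

$$\sum_{j\ge0}\|\tilde w_j-w_j\|^2\lesssim\max_{1\le l\le\ell}\sum_{j\ge0}\|w_{j+l}-w_j\|^2+\sum_{j\ge1}\|\eta_j\|^2\lesssim\ell d_0^2.$$

Together these bounds show that $\sum_{j\ge0}d_j^2\lesssim\ell d_0^2$.

We finish with Datko's argument [7]. Applying (8) from cycle $j$ gives $d_N\lesssim d_j$ for $N\ge j$. Thus $Nd_N^2\lesssim\ell d_0^2$, so $d_N\le d_0/2$ for some $N\lesssim\ell$ that does not depend on the starting point. Iterating, $d_j\lesssim2^{-j/N}d_0$.

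By (8), all states after cycle $j$ stay within $O(d_j)$ of one fixed point. They therefore converge to a fixed point within $O(d_j)$ of $(z_j,w_j)$, as claimed.

**Case ii).** The restart point $(z,w)$ is the mean of $(\bar z_j,\bar w_j)$ over $N$ cycles. The mean $x$ of the $\bar x_j$ lies in $\mathcal K$. The mean $s$ of the $\bar s_j$ lies in $\mathcal K^\circ$, since all subgradients of $\iota_{\mathcal K}$ do. By (6),

$$z=(I-\Pi)x,\qquad\Pi x=-\frac{w_N-w_0}{NS},\qquad w-s=\frac{z_N-z_0}{NS}.$$

The projection $I-\Pi$ fixes $X$, so $\operatorname{dist}(z,X)\le\operatorname{dist}(x,X)$. Lemma 11 and (8) now give

$$\operatorname{dist}\big((z,w),X\times W\big)^2\le\frac{\|w_N-w_0\|^2+\|z_N-z_0\|^2}{aN^2S^2}\lesssim\frac b{aN^2}\,d_0^2.$$

For $c_2$ large enough, each restart halves the distance to the fixed points. By (7) and (8), the state moves by $O(2^{-i}d_0)$ from restart $i$ to restart $i+1$. Summing these displacements proves the claim.

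**Return to the transport problem.** In both cases, every state of the model is bounded by an absolute multiple of the initial error. By (8), this includes the states in the middle of a cycle. For a small initial error, Proposition 1 therefore applies at every step, and (2) agrees with (3). The same proposition shows that solutions and fixed points of (3) coincide near the origin. So the limit is a solution, and the two meanings of $d_0$ agree. ∎

## Appendix F. Graph-theoretic bounds—Proof of Proposition 7 and Corollary 8

The map $\xi=(u,-v)\mapsto w=u1_n^\top+1_mv^\top$ is a bijection from $1_{m+n}^\perp$ onto $T_2^\perp$, and

$$\|P_Fw\|^2=\xi^\top\mathcal L_F\xi,\qquad\|w\|^2=\xi^\top\mathcal L_{[m]\times[n]}\xi.$$

The operators $\Pi P_F\Pi$ and $H_F$ have the same non-zero eigenvalues, which proves the first claim.

The eigenvalues of $\mathcal L_{[m]\times[n]}$ on $1_{m+n}^\perp$ are $m$, $n$ and $m+n$. Those of $\mathcal L_F$ are at most $2d(F)$. The Courant–Fischer theorem gives the stated eigenvalue bounds.

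For the last claim, take a unit eigenvector for $\lambda_+(F)$. It has an entry of modulus at least $(m+n)^{-1/2}$. Since it sums to zero on each component, a path with fewer than $m+n$ edges joins this entry to one of opposite sign. Cauchy–Schwarz along the path gives $\lambda_+(F)\ge(m+n)^{-2}$.

For Corollary 8, apply Theorem 6 with $a=\lambda/(2n)$ and $b=\min\{1,2d/n\}$. If $E_+$ is connected, then $\lambda=\lambda_+(E_+)$, since adding edges cannot decrease algebraic connectivity. For a perfect matching, $H_E=\frac2nI-\frac1{n^2}1_n1_n^\top$, so Theorem 4 applies with $a=1/n$ and $b=2/n$. ∎

## Appendix G. The stepsize rule—Proof of Theorem 9

A DR step does not increase the residual, and every accepted trial reduces it by at least a fixed factor. By the second acceptance test, the accepted trials have finite total displacement.

Let $y^\circ$ be a fixed point of $T_{\rm DR}$. Each DR step reduces $\|y-y^\circ\|^2$ by at least $\operatorname{res}(y)^2$. It follows that $\|y-y^\circ\|$ converges and, since every round contains a DR step, that $\operatorname{res}(y)\to0$. The sequence thus has a cluster point $y^\star$, which is a fixed point. Taking $y^\circ=y^\star$ shows that the whole sequence converges to it.

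Let $(a,b)$ be admissible at $y^\star$. By Proposition 7, the list contains an admissible pair $(a',b')$ with $a'\ge a/2$ and $b'\le2b$. Its parameter satisfies $\vartheta'\ge\frac{c_1}4\sqrt{a/b}$.

The map $I-T_{\rm DR}$ is piecewise affine. By Robinson's theorem [19], there is then a constant $c$ such that $\operatorname{dist}(y,\operatorname{Fix}T_{\rm DR})\le c\operatorname{res}(y)$ whenever $\operatorname{res}(y)$ is small enough. For $y$ near $y^\star$, Theorem 6 i) shows that a trial with $(a',b')$ satisfies

$$\operatorname{res}(y^+)\le c'e^{-2\vartheta's}\operatorname{res}(y),\qquad\|y^+-y\|\le c'\operatorname{res}(y),$$

where $c'$ does not depend on $s$ or $y$.

In all sufficiently late rounds this pair is therefore never rejected. Such a round has $s$ accepted trials, each with $\vartheta\ge\vartheta'$, and a bounded number of rejected ones. It uses $2s^2+O(s)$ evaluations and multiplies the residual by at most $e^{-\vartheta's^2}$. Hence

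$$\limsup_{k\to\infty}\operatorname{res}(y^{(k)})^{1/k}\le e^{-\vartheta'/2}.$$

It remains to pass from residuals to distances. The second acceptance test alone would lose a square root, so we bound the displacements directly. A cycle with any listed pair is Lipschitz and fixes every solution. With Robinson's bound, a trial in a late round $s$ thus moves the point by at most $(c'')^s\operatorname{res}(y)$, for a constant $c''\ge1$. The same bound holds for the closing DR step.

At evaluation $k$, the round number is $O(k^{1/3})$. The factor $(c'')^s$ is therefore $e^{o(k)}$, and a trial lasts $o(k)$ evaluations. Summing the remaining displacements gives

$$\limsup_{k\to\infty}\|y^{(k)}-y^\star\|^{1/k}\le e^{-\vartheta'/2}\le\exp\big(-\tfrac{c_1}8\sqrt{a/b}\big).\qquad∎$$
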